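# Size versus Strength of Relaxations for Metric QAPs with Fewer Objects than Locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic assignment problem with $m$ objects, $n\ge m$ locations, nonnegative flows and linear costs, and distances that satisfy the triangle inequality. We consider relaxations that may depend on the flows but not on the other data. For every fixed flow matrix $F$, every $3\le r\le m$, and $n\to\infty$, we determine exactly the best worst-case factor of a linear relaxation of size $n^{r+o(1)}$. It equals the loss incurred by rerouting $F$ through networks of treewidth less than $r$, with auxiliary nodes allowed. Any fixed improvement requires size $\Omega((n/\log n)^{r+1})$.

For the worst flows this factor is $\Theta(\log(2m/r))$, and semidefinite relaxations of that size gain at most a constant factor. A class of flow graphs admits a bounded factor with a bounded exponent if and only if it has bounded treewidth. We also give an $O(\log(2m/r))$-approximation algorithm with running time $2^{O(m)}n^r$ times a polynomial. Under the Exponential Time Hypothesis this ratio is optimal up to a constant for $r\le m/\operatorname{polylog} m$.

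## 1 Introduction

Write $\mathcal M=\{1,\dots,m\}$ for the objects and $\mathcal N=\{1,\dots,n\}$ for the locations, with $3\le m\le n$. An instance of the *metric QAP* consists of a symmetric nonnegative flow matrix $F\ne0$ with zero diagonal, linear costs $c_{ij}\ge0$, and a metric $D$ on $\mathcal N$. Metrics may have zero distances unless they are called *positive*. One seeks an injective map $\varphi:\mathcal M\to\mathcal N$ of minimum cost

$$\sum_{i<k}F_{ik}D_{\varphi(i)\varphi(k)}+\sum_i c_{i\varphi(i)}.$$

The pairs with $F_{ik}>0$ form the *flow graph*. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm achieves a constant ratio (Queyranne, 1986). Hassin, Levin, and Sviridenko (2009) treat special flow graphs.

Kaibel (1997) investigated the polytopes of the case $m<n$ in order to obtain good lower bounds from small models. He closed by proposing to exploit sparse flows and to project out still more variables. We determine how far such a program can go. Its guiding idea turns out to be optimal in a strong sense: for every flow matrix, dense or not, the best linear models are exactly as good in the worst case as replacing the flows by sparse ones. The relevant kind of sparsity is small treewidth. Bounded degree and planarity do not suffice.

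The closest earlier results concern *metric labeling* (Kleinberg and Tardos, 2002), where $\varphi$ need not be injective. Archer et al. (2004) proved the factor $O(\log m)$ for the basic linear relaxation. Karloff et al. (2009) gave logarithmic gap examples for that relaxation, and Chuzhoy and Naor (2007) proved hardness within roughly the square root of a logarithm. Carbonnel, Romero, and Živný (2022) characterized by treewidth when Sherali–Adams relaxations of valued constraint problems are exact.

Among the known size bounds for arbitrary formulations are those of Aurora and Tiwary (2020) for classes of QAP facets, and those of Pelleriti and Pokutta (2026) for metric TSP at factors below 1.01. We know of no earlier result that determines the trade-off between the exponent of $n$ and the factor, for either the metric QAP or metric labeling.

Section 2 defines the models. Section 3 determines the best linear relaxations for each fixed flow matrix as $n\to\infty$. The main tool there is a theorem of Herwig and Lascar (2000) on extending partial automorphisms. Section 4 proves the upper bound $O(\log(2m/r))$ and gives the algorithm. For the metric $n\times n$-case it yields the ratio $O(\log\log n)$ in time $2^{O(n)}$ times a polynomial. Section 5 proves the lower bounds for semidefinite relaxations, again for large $n$. Section 6 proves conditional lower bounds for arbitrary algorithms, and Section 7 lists what remains open.

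## 2 Relaxations and Label Instances

An assignment $\varphi$ is represented by a 0/1-vector $(x,z)$. Here $x_{ij}=1$ means $\varphi(i)=j$, and $z_{\{i,k\},\{j,l\}}=1$ means $\{\varphi(i),\varphi(k)\}=\{j,l\}$. The convex hull of these vectors is the polytope $\mathcal{SQAP}_{m,n}$ of Kaibel (1997). The cost is linear in $(x,z)$.

A *relaxation* is a convex set containing $\mathcal{SQAP}_{m,n}$. Its *bound* on an instance is the infimum of the cost over it. It is *linear of size $s$* if it is an affine image of a set given by $s$ linear inequalities and any number of equations. It is *semidefinite of size $s$* if a linear matrix inequality of order $s$ takes the place of the inequalities. A linear relaxation is also semidefinite of the same size.

A relaxation has *factor $\rho\ge1$ for $F$* if the optimum is at most $\rho$ times the bound for all $D$ and $c$. It may be tailored to $F$. In particular, it may leave the variables of zero flows unconstrained, so models with these variables projected out are included.

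We use the factorization theorem (Yannakakis, 1991; Gouveia, Parrilo, and Thomas, 2013; Braun, Pokutta, and Zink, 2019). Suppose a relaxation of size $s$ has bound at least $\gamma$ on a finite set of instances. Then the matrix with entries "cost minus $\gamma$", indexed by these instances and the assignments, has nonnegative rank at most $s+1$ in the linear case, and positive semidefinite rank at most $s+1$ in the semidefinite case.

All our hard instances come from a common source. A *label instance* on $m_0$ objects consists of a flow matrix $F$, disjoint nonempty finite sets $\Sigma_1,\dots,\Sigma_{m_0}$ of labels, and a metric $\Delta$ on their union. Its cost function on $\prod_i\Sigma_i$ is

$$g(\alpha)=\sum_{i<k}F_{ik}\Delta(\alpha_i,\alpha_k).$$

Let $J=J_1\,\dot\cup\cdots\dot\cup\,J_{m_0}$ be a set of *sites*, with all $J_i$ nonempty. A *table* $y$ gives each site $j\in J_i$ a label $y_j\in\Sigma_i$. A *transversal* $T$ contains one site of each $J_i$, so that $y_T\in\prod_i\Sigma_i$.

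**Lemma 1.** *Every table $y$ yields a metric QAP with optimum at least $\min g+\kappa$, in which every transversal $T$ has an assignment $\varphi_T$ of cost $g(y_T)+\kappa$. The assignment $\varphi_T$ does not depend on $y$, and the flows do not depend on $J$, $y$, or $n$. This can be done in either of two ways.*

*(i) We have $m=m_0$, any $n\ge|J|$, $\kappa=0$, and flow matrix $F$.*

*(ii) We have any $m\ge3m_0$, any $n\ge3|J|+m-3m_0$, $\kappa=2m_0+\sum_{i<k}F_{ik}$, and no linear costs. The flow graph arises from that of $F$ by attaching two leaves to every node and adding isolated nodes.*

*Proof.* Fix an integer $\omega>\max g+\kappa$. Surplus locations get distance $1+\max\Delta$ from all other locations.

(i) Use the sites as locations, with $D_{jl}=\Delta(y_j,y_l)$. Put $c_{ij}=0$ for $j\in J_i$ and $c_{ij}=\omega$ otherwise.

(ii) Let $\varepsilon_i=\omega^{i-2m_0-1}$ and $\eta_i=\omega^{-i}$. Add objects $i',i''$ with flows $1/\varepsilon_i$ and $1/\eta_i$ to $i$. Replace each site $j\in J_k$ by three locations $j,j',j''$ with $D_{jj'}=\varepsilon_k$ and $D_{jj''}=D_{j'j''}=\eta_k$. Locations of different sites $j,l$ have distance $1+\Delta(y_j,y_l)$. This is a metric. The assignment $\varphi_T$ puts $i,i',i''$ on $j,j',j''$ for $j\in T\cap J_i$, and it puts the isolated objects on surplus locations.

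Consider any assignment of cost less than $\omega$. The distance between $i$ and $i'$ is less than $\omega\varepsilon_i\le\min_k\eta_k$. So they occupy $\{j,j'\}$ for some $j\in J_k$ with $k\le i$. The distance between $i$ and $i''$ is less than $\omega\eta_i\le1$. So $i''$ occupies $j''$, and $k\ge i$. Hence the cost is $g(y_T)+\kappa$ for some transversal $T$. □

## 3 The Best Linear Relaxations for a Given Flow Matrix

A *typed graph* is a graph $G$ with a map $\tau:V(G)\to\mathcal M$. An *$r$-network* is a finite typed graph of treewidth less than $r$ with one distinguished *terminal* of each type. The other nodes are auxiliary junctions that will not use up any location.

Given a metric $\delta$ on $\mathcal M$, assign the length $\delta(\tau(v),\tau(w))$ to each edge $vw$. Let $\delta_G(i,k)$ be the distance between the terminals of types $i$ and $k$. Write $\langle F,\delta\rangle=\sum F_{ik}\delta(i,k)$, summed over the edges of the flow graph, and define

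$$\rho_r(F)=\sup_{\delta}\ \inf_{G}\ \frac{\langle F,\delta_G\rangle}{\langle F,\delta\rangle}.$$

Here $\delta$ ranges over the positive metrics on $\mathcal M$ and $G$ over the $r$-networks. This number does not involve the locations. It is at least 1, and it equals 1 if the flow graph has treewidth less than $r$.

**Theorem 2.** *Let $3\le r\le m$.*

*(i) There is a linear relaxation of size $O(m^{m+1}n^r\log n)$ that has factor $\rho_r(F)$ for every $F$.*

*(ii) Fix $F$ and $\rho<\rho_r(F)$. As $n\to\infty$, every linear relaxation with factor $\rho$ for $F$ has size $\Omega((n/\log n)^{r+1})$, with a constant depending on $F$ and $\rho$.*

For sets $\Sigma_1,\dots,\Sigma_m$, a *local solution* is a family of distributions $P_S$ on $\prod_{i\in S}\Sigma_i$, one for each $r$-subset $S\subseteq\mathcal M$, whose marginals agree on intersections. In a label instance, its *value* is $\sum_{i<k}F_{ik}\,\mathbb E\Delta(\alpha_i,\alpha_k)$.

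*Proof of (i).* We combine the relaxation of Sherali and Adams (1990) with color coding, which Kaibel, Pashkovich, and Theis (2012) used for extended formulations.

A random map $\chi:\mathcal N\to\mathcal M$ satisfies $\chi\circ\varphi=\mathrm{id}$ for a given assignment $\varphi$ with probability $m^{-m}$. Hence some family of $\lceil m^{m+1}\ln n\rceil$ maps serves all assignments. For each $\chi$ in the family, take the local solutions for the sets $\chi^{-1}(i)$ and map them to $(x,z)$ by their marginals. The relaxation is the convex hull of all these points. After scaling the distributions of each $\chi$ by a convex weight, it is described by equations and at most $n^r$ nonnegative variables per $\chi$.

The bound is attained by a local solution for a single $\chi$. Let $\delta(i,k)$ be the expected distance between the locations of $i$ and $k$. This is a metric because $r\ge3$.

Let $G$ be an $r$-network, and fix a tree decomposition with bags of at most $r$ nodes. For a bag $B$, draw locations for the objects in $\tau(B)$ from the local solution, and put each $v\in B$ at the location of $\tau(v)$. These distributions agree on intersections of bags. Sampling along the tree therefore extends them to a joint distribution for all nodes.

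The terminals land in different color classes, so they form an assignment. Its expected linear cost is that of the local solution. By the triangle inequality, its expected quadratic cost is at most $\langle F,\delta_G\rangle$. Finally, $\inf_G\langle F,\delta_G\rangle\le\rho_r(F)\langle F,\delta\rangle$. If $\delta$ is not positive, this follows by adding $\eta$ to all distances and letting $\eta\to0$. □

Part (ii) needs two lemmas. The first constructs a finite location space whose small parts all fold into graphs of small treewidth, and which is symmetric enough to carry a local solution. Related locally acyclic covers occur in finite model theory (Otto, 2012).

We use the following result of Herwig and Lascar (2000, Theorem 3.2). Let $\mathcal T$ be a finite set of finite structures in a finite relational language. Call a structure *$\mathcal T$-free* if no member of $\mathcal T$ has a homomorphism into it. Let $A_0$ be a finite structure with a given set of isomorphisms between induced substructures. If they all extend to automorphisms of some possibly infinite $\mathcal T$-free structure containing $A_0$ as an induced substructure, then they also do so in a finite one.

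**Lemma 3.** *Let $\delta$ be a positive metric on $\mathcal M$, and let $\sigma=\inf_G\langle F,\delta_G\rangle$ over all $r$-networks. There is a label instance with flow matrix $F$ and $\min g\ge\sigma$ that has a local solution of value at most $\langle F,\delta\rangle$.*

*Proof.* Let $F_{\min}$ be the smallest positive flow and $\delta_{\min}$ the smallest positive distance. Put $\Lambda=\sigma/F_{\min}$ and $N=m+m^2\Lambda/\delta_{\min}$. Regard typed graphs as structures with one binary and $m$ unary relations. Let $\mathcal T$ consist of the typed graphs with at most $N$ nodes that have no homomorphism into a finite typed graph of treewidth less than $r$.

For each $r$-subset $S\subseteq\mathcal M$, let $K_S$ be a clique with one node of each type in $S$. Let $A_0$ be the disjoint union of these cliques. For $S\ne S'$, let $p_{SS'}$ be the isomorphism from the part of $K_S$ with types in $S\cap S'$ to the corresponding part of $K_{S'}$.

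Let $\Phi$ be the free group generated by these maps. Take a copy $A_0\times\{w\}$ for every $w\in\Phi$, and identify $(p(a),w)$ with $(a,wp)$ for every generator $p$ and every $a$ in its domain. The Cayley graph of $\Phi$ is a tree, and adjacent copies are glued along cliques. Hence every copy is an induced subgraph of the resulting typed graph $U$, and every finite subgraph of $U$ has treewidth less than $r$. So $U$ is $\mathcal T$-free. Left multiplication by $p$ is an automorphism of $U$ that sends $(a,1)$ to $(a,p)=(p(a),1)$.

The theorem of Herwig and Lascar now gives a finite $\mathcal T$-free structure $A\supseteq A_0$ whose automorphism group $\Gamma$ contains an extension of every $p_{SS'}$. Keep only the nodes and edges that are $\Gamma$-images of those of $A_0$. Then $A$ is a typed graph whose edges join different types. Let $\Sigma_i$ be its set of nodes of type $i$. Let $\Delta$ be the minimum of $\Lambda$ and the path distance in $A$, with edge lengths given by $\delta$.

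Let $P_S$ be the distribution of $\pi(K_S)$ for a uniformly random $\pi\in\Gamma$. If $\hat p\in\Gamma$ extends $p_{SS'}$, then $\pi\hat p$ is uniform as well. So $P_S$ and $P_{S'}$ agree on $S\cap S'$. The labels of $i$ and $k$ are always adjacent, so the value is at most $\langle F,\delta\rangle$.

Suppose that $g(\alpha)<\sigma$. For $F_{ik}>0$ we then have $\Delta(\alpha_i,\alpha_k)<\Lambda$, so this distance is attained by a path with at most $\Lambda/\delta_{\min}$ edges. These paths and the nodes $\alpha_i$ form a subgraph of $A$ with at most $N$ nodes. It is not in $\mathcal T$, so it maps homomorphically into a finite typed graph $G$ of treewidth less than $r$. Taking the images of the $\alpha_i$ as terminals gives $\langle F,\delta_G\rangle\le g(\alpha)<\sigma$, a contradiction. □

The second lemma follows the entropy argument of Chan et al. (2016) and Lee, Raghavendra, and Steurer (2015). We give the proof because we need the exact exponent.

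**Lemma 4.** *Let a fixed label instance have a local solution of value $\gamma_0$, and let $\gamma>\gamma_0$. A linear relaxation whose bound is at least $\gamma$ on all instances of Lemma 1(i) has size $\Omega((n/\log n)^{r+1})$.*

*Proof.* There is a linear functional $\tilde{\mathbb E}$ on the functions on $\prod_i\Sigma_i$ that agrees with $P_S$ on functions of the labels in $S$. To define it, choose for each $\Sigma_i$ a basis of functions containing the constant 1. Use the local solution on products with at most $r$ nonconstant factors, and zero on the other products. Then $\tilde{\mathbb E}g=\gamma_0$. Also $|\tilde{\mathbb E}f|\le C\,\mathbb E|f|$ for some constant $C$, where $\mathbb E$ is the uniform average.

Take $\nu=\lfloor n/m\rfloor$ sites per object, and assume that the size is $s\le n^{r+1}$. Factorization gives

$$g(y_T)-\gamma=\sum_a\lambda_a(T)\,q_a(y) \tag{1}$$

with at most $s+1$ terms, nonnegative factors, and $\mathbb Eq_a=1$. Both $\sum_a\lambda_a(T)$ and each $\lambda_a(T)\max q_a$ are at most $\max g$. So the terms with $\max q_a>n^{r+2}$ have total weight $\sum\lambda_a(T)=O(1/n)$.

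Regard any other $q_a$ as the density of a random table. For a set $X$ of sites, let $d(X)$ be the relative entropy of $y_X$ with respect to the uniform distribution. The function $d$ is supermodular and at most $(r+2)\ln n$.

Fix $\eta>0$. Starting from $X=\emptyset$, add a transversal to $X$ as long as one of them increases $d(X)$ by more than $\eta$. The final set $X_a$ has at most $m(r+2)\ln n/\eta$ sites. For every transversal $T$,

$$d(T)-d(T\cap X_a)\le d(T\cup X_a)-d(X_a)\le\eta.$$

By Pinsker's inequality, $\mathbb E[q_a\mid y_T]$ is within $\sqrt{2\eta}$ in $L^1$ of the nonnegative function $\mathbb E[q_a\mid y_{T\cap X_a}]$.

A random transversal meets $X_a$ in more than $r$ sites with probability at most $(|X_a|/\nu)^{r+1}$. If $s$ is below a sufficiently small multiple of $(n/\log n)^{r+1}$, some $T$ therefore meets every $X_a$ in at most $r$ sites. For this $T$, condition (1) on $y_T$ and apply $\tilde{\mathbb E}$. We obtain

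$$\gamma_0-\gamma\ge-C\sqrt{2\eta}\,\max g-O(1/n).$$

This is false for small $\eta$ and large $n$. □

*Proof of Theorem 2(ii).* Choose $\delta$ with $\sigma>\rho\langle F,\delta\rangle$ and apply Lemma 3. All instances of Lemma 1(i) have optimum at least $\sigma$. Their bounds are therefore at least $\gamma=\sigma/\rho>\langle F,\delta\rangle$, and Lemma 4 applies. □

## 4 Rerouting Flows through a Few Hubs

A *graph with $h$ hubs* is a graph on $\mathcal M$ with at most $h$ specified nodes whose removal leaves a forest. Its treewidth is at most $h+1$.

We use the random decomposition of Fakcharoenphol, Rao, and Talwar (2004), stopped where the balls reach about $m/h$ points. Such local radii appear in Abraham, Bartal, and Neiman (2007). The hubs form a density net in the sense of Chan, Dinitz, and Gupta (2006). Logarithms are to base 2.

**Lemma 5.** *Given $F$, a positive metric $\delta$ on $\mathcal M$, and $1\le h\le m$, there is a graph $H$ with $h$ hubs such that*

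$$\langle F,\delta_H\rangle\le103\log(2m/h)\,\langle F,\delta\rangle.$$

*For rational data it can be found in polynomial time.*

*Proof.* For $h=m$ take the complete graph. Otherwise let $t=\lceil m/h\rceil\ge2$. Let $a(u)$ be the least radius for which the closed ball $B(u,a(u))$ has at least $t$ points. Then $|a(u)-a(v)|\le\delta(u,v)$.

Scan the points by nondecreasing $a(u)$. Make $u$ a hub if $B(u,a(u))$ misses the balls of the earlier hubs. There are at most $m/t\le h$ hubs, and each $u$ has a hub within distance $2a(u)$. Join every hub to all points.

Choose a uniformly random order of $\mathcal M$ and an independent uniform $\theta\in[0,1)$. Let $\mathcal R=\{2^{\theta+i}:i\in\mathbb Z\}$. Define $\ell_R(u)$ as the first point of $B(u,R)$ if $R<a(u)$, and as a symbol $*$ otherwise. For $R\in\mathcal R$, put two points in the same *$R$-class* if their values $\ell_{R'}$ agree for all $R'\ge R$ in $\mathcal R$. The classes grow with $R$ and are singletons for small $R$.

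Let $p_R(u)$ be the first point of the $R$-class of $u$. For every $R<a(u)$ in $\mathcal R$, join $p_{R/2}(u)$ to $p_R(u)$ if they differ. This edge has length at most $2R$. These edges form a forest: a point gets an edge to an earlier point only at the scale where it ceases to be first in its class.

Fix $u\ne v$ with $a(u)\le a(v)$, and let $d=\delta(u,v)$. Let $R^*$ be the largest $R\in\mathcal R$ with $\ell_R(u)\ne\ell_R(v)$. Then $u$ and $v$ lie in the same $2R^*$-class. If $2R^*<a(u)$, the forest connects them within length $16R^*$. Otherwise a hub connects them within length $4a(u)+d\le8R^*+d$. Thus

$$\delta_H(u,v)\le d+16\sum_{R\in\mathcal R}R\,[\ell_R(u)\ne\ell_R(v)]. \tag{2}$$

The expectation of the sum is $\frac1{\ln2}\int_0^\infty\Pr[\ell_R(u)\ne\ell_R(v)]\,dR$. The integrand vanishes for $R\ge a(u)+d$.

For $d\le R<a(u)-d$, the two values agree whenever the first point of $B(u,R+d)$ lies in $B(u,R-d)$. So the integrand is at most $\ln|B(u,R+d)|-\ln|B(u,R-d)|$. The integral over this range telescopes to at most $2d\ln t$. The remaining values of $R$ have measure at most $3d$. Hence the right side of (2) has expectation at most $(71+32\log t)d$, and $t\le2m/h$.

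To derandomize, consider the $F$-weighted sum of the right sides of (2). Shrinking all radii by a common factor until one of them equals a distance of $\delta$ changes no $\ell_R$ and does not increase the sum. So at most $m^2$ sets $\mathcal R$ need to be tried. The order is then fixed by conditional expectations. Given an initial segment of the order, each event in (2) is either decided or has probability $1-|B(u,R)\cap B(v,R)|/|B(u,R)\cup B(v,R)|$. □

**Theorem 6.** *(i) For all $F$ and $3\le r\le m$ we have $\rho_r(F)=O(\log(2m/r))$.*

*(ii) For $1\le r\le m$, the metric QAP has a deterministic $O(\log(2m/r))$-approximation algorithm with running time $2^{O(m)}n^r$ times a polynomial in the input size.*

*Proof.* Part (i) is Lemma 5 with $h=r-2$.

For (ii) we use the duality between distance embeddings and flow decompositions due to Räcke (2008); see also Mądry (2010). Let $\rho=\lceil103\log(2m/r)\rceil$. A *rerouting* $F'$ is the matrix of edge loads obtained by sending each flow $F_{ik}$ along a path in one graph with $r$ hubs. Every metric satisfies $\langle F,\delta\rangle\le\langle F',\delta\rangle$. Consider the linear system

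$$\delta\text{ is a metric},\qquad\langle F,\delta\rangle\le1,\qquad\langle F',\delta\rangle\ge2\rho\ \text{ for all reroutings }F'.$$

If $\delta$ satisfies the first two conditions, add $1/(2\sum_{i<k}F_{ik})$ to all its distances and apply Lemma 5. Routing along shortest paths gives a violated inequality of the third kind.

The ellipsoid method (Grötschel, Lovász, and Schrijver, 1988) thus finds, in polynomial time, a list of reroutings that already makes the system infeasible. By scaling, every metric $\delta$ satisfies $\langle F',\delta\rangle\le2\rho\langle F,\delta\rangle$ for some listed $F'$. This holds in particular for the metric that an optimal assignment induces on $\mathcal M$. Solving the QAP exactly for each listed $F'$ therefore gives a $2\rho$-approximation.

To solve it for $F'$, try the at most $n^r$ placements of the hubs and remove their locations. Flows to hubs become linear costs, and the remaining flow graph is a forest. Complete it to a rooted tree by zero flows. Now use color coding (Alon, Yuster, and Zwick, 1995). One can construct $2^{O(m)}\log n$ colorings of the locations with $m$ colors such that every set of at most $m$ locations gets distinct colors in one of them. For each coloring, dynamic programming finds the cheapest placement with distinct colors. A state consists of an object, its location, the number of its child subtrees already processed, and the set of colors used. □

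For $n\le m^{O(1)}$, the choice $r=\lceil m/\log m\rceil$ gives the ratio $O(\log\log m)$ in time $2^{O(m)}$ times a polynomial.

## 5 A Class of Hard Instances

Take a system of constraints on variables with finite domains, a flow matrix $F$ on $m_0$ objects, and for each variable $v$ a nonnegative integer function $\psi_v$ on the objects. Object $i$ *sees* $v$ if $\psi_v(i)>0$. Let $\Sigma_i$ consist of the valuations of the variables seen by $i$ that satisfy all constraints among these variables.

For $\alpha\in\Sigma_i$ and $\beta\in\Sigma_k$, put

$$\Delta_v(\alpha,\beta)=\begin{cases}\psi_v(i)+\psi_v(k)&\text{if both see $v$ and }\alpha(v)\ne\beta(v),\\ |\psi_v(i)-\psi_v(k)|&\text{otherwise.}\end{cases}$$

This is a distance in a star with one ray for each value of $v$. Hence $\Delta=\max_v\Delta_v$ is a metric. If no $\Sigma_i$ is empty, we obtain a label instance. Labels that agree on all common variables have cost

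$$\gamma_0=\sum_{i<k}F_{ik}\max_v|\psi_v(i)-\psi_v(k)|.$$

Our first choice of $\psi$ lets each object see a ball, as in the powering step of Dinur (2007).

**Lemma 7.** *Let a system have $e$ constraints of arity at most three on $m_0\le3e$ variables, each sharing constraints with fewer than $B$ others. For every integer $R\ge1$ there are $F$ and $\psi$ with the following properties.*

*(i) The flow graph has degree less than $B$, and every object sees at most $B^R$ variables.*

*(ii) We have $\gamma_0+\kappa\le12e$, with $\kappa$ from Lemma 1(ii).*

*(iii) If every valuation violates at least $\epsilon e$ constraints, then $g\ge2R\epsilon e$ everywhere.*

*Proof.* The objects are the variables, and $F_{ik}$ counts the constraints containing both $i$ and $k$. Let $\psi_v(i)=\max\{0,R+1-\operatorname{dist}(v,i)\}$, with distances taken in the flow graph. Then (i) holds, and (ii) follows from $\gamma_0\le\sum_{i<k}F_{ik}\le3e$.

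Given labels $\alpha_i$, give each variable $k$ the value $\alpha_k(k)$. Take a violated constraint and a variable $i$ in it. Since $\alpha_i$ satisfies the constraint, it contains a variable $k$ with $\alpha_i(k)\ne\alpha_k(k)$. Then $\Delta(\alpha_i,\alpha_k)\ge2R+1$. Summing over the violated constraints gives (iii). □

Now let the constraints be linear equations over $\mathbb F_2$. For a set $I$ of equations, let $\partial I$ be the set of variables occurring in an odd number of them. Call a system *$W$-expanding* if there is an integer $t\ge1$ such that $\partial I\ne\emptyset$ for $0<|I|\le2t$, and $|\partial I|>2W$ for $t<|I|\le2t$.

We need the following theorem of Lee, Raghavendra, and Steurer (2015). Suppose a fixed function $f:\{0,1\}^b\to\mathbb R_{\ge0}$ is not a sum of squares of polynomials of degree at most $d$. Then the matrix $(f(u_S))$, indexed by the $b$-subsets $S\subseteq\{1,\dots,\nu\}$ and the strings $u\in\{0,1\}^\nu$, has positive semidefinite rank $\Omega((\nu/\log\nu)^{d/2})$.

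**Lemma 8.** *Let $r\ge1$ be an integer. Suppose the system is a union of $W$-expanding subsystems on disjoint sets of variables, and every object sees at most $W/(9r)$ variables of each subsystem. Then no $\Sigma_i$ is empty. For either version of Lemma 1 and all large $n$, every semidefinite relaxation of size at most $n^r$ has factor at least*

$$\frac{\min g+\kappa}{\gamma_0+\kappa+1}$$

*on the resulting instances.*

*Proof.* We start with the functional of Grigoriev (2001) and Schoenebeck (2008). For a set $X$ of variables of one subsystem, let $\chi_X=(-1)^{\sum_{v\in X}v}$. If $X=\partial I$ with $|I|\le t$, then $I$ is unique. In that case put $\tilde{\mathbb E}\chi_X=(-1)^{b(I)}$, where $b(I)$ is the sum of the right-hand sides in $I$. Otherwise put $\tilde{\mathbb E}\chi_X=0$.

On sets of at most $W$ variables, the relation $\tilde{\mathbb E}\chi_X\chi_Y\ne0$ is transitive by expansion, and the signs multiply. So the matrix $(\tilde{\mathbb E}\chi_X\chi_Y)$ consists of positive semidefinite diagonal blocks of rank one. Take the tensor product of these functionals over the subsystems.

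Call a function *low* if it is a sum of functions that each depend only on what some $9r$ objects see. Then $\tilde{\mathbb E}p^2\ge0$ for every low $p$. In particular, on the variables seen by two objects, $\tilde{\mathbb E}$ is a probability distribution under which all equations among these variables hold. So each $\Sigma_i$ is a nonempty affine space.

Substitute for $\alpha_i$ the restriction of a valuation to the variables seen by $i$, replacing restrictions outside $\Sigma_i$ by a fixed label. This gives $\tilde{\mathbb E}g=\gamma_0$. Hence $g-\gamma_0-1$ is not a sum of squares of low functions on $\prod_i\Sigma_i$. We may assume that it is nonnegative, as otherwise the claim is trivial.

Next we encode labels by bits. Choose $k\ge2$ with $k\ge\dim\Sigma_i$ for all $i$, and let $L=2^k$. Give each object $L$ bits $u_w$, indexed by $w\in\mathbb F_2^k$. Its label is the image of $\sum_wu_ww$ under a fixed affine surjection onto $\Sigma_i$. Every nonconstant affine function of the label is then, up to a constant, a parity of exactly $L/2$ bits. Let $f$ be $g-\gamma_0-1$ as a function of the $m_0L$ bits.

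We claim that $f$ is not a sum of squares of polynomials of degree at most $d=9rL/4$. Given such a polynomial $p$, group its characters by their restriction to the kernel of the encoding. Write $p=\sum_c\chi_cp_c$, where $\chi_c$ is one character of group $c$. Each $p_c$ depends only on the labels and has degree at most $9rL/2$, so it is low. The average of $p^2$ over all encodings of given labels is $\sum_cp_c^2$. A representation of $f$ would therefore give one of $g-\gamma_0-1$ by squares of low functions. This proves the claim.

Finally, let $J_i=\{i\}\times\{1,\dots,\nu\}^L$, with $\nu=\Theta(n^{1/L})$ as large as Lemma 1 permits. A string $u\in\{0,1\}^\nu$ defines a table: each site gets the label encoded by the $L$ bits that it indexes. A set $S$ of $m_0L$ indices defines a transversal by cutting it into consecutive $L$-tuples. The corresponding assignment costs $f(u_S)+\gamma_0+\kappa+1$.

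A relaxation with a smaller factor than claimed has bound at least $\gamma_0+\kappa+1$ on all these instances. By factorization and the theorem quoted above, its size is

$$\Omega\big((\nu/\log\nu)^{9rL/8}\big)=n^{9r/8-o(1)}.\qquad\square$$

**Theorem 9.** *There is an absolute constant $c>0$ such that the following holds for all integers $1\le r\le m$.*

*(i) There is a flow matrix on $m$ objects, with flow graph of degree at most $1/c$, for which every semidefinite relaxation of size at most $n^r$ has factor at least $c\log(2m/r)$ for all large $n$. No linear costs are needed.*

*(ii) Every graph $H$ on $\mathcal M$ of treewidth $w\ge1$ supports a flow matrix for which every such relaxation has factor at least $c\log(w)/r^2$ for all large $n$.*

*Proof.* Since factors are at least 1, we may assume that $m/r$ in (i) and $\log(w)/r^2$ in (ii) exceed a large constant.

(i) Let $m_0=\lfloor m/3\rfloor$. For suitable constants $C$ and $\eta$, a random system of $Cm_0$ equations with three variables each has two properties with high probability (see Schoenebeck, 2008). Every valuation violates at least a third of the equations, and $|\partial I|\ge\eta|I|$ whenever $|I|\le\eta m_0$.

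Delete the equations containing a variable that occurs more often than a large constant. By Markov's inequality, with probability at least $1/2$ this deletes at most a twelfth of them. We obtain a $W$-expanding system with $W=\Omega(m)$, to which Lemma 7 applies with constant $B$ and $\epsilon=1/4$. Take the largest $R$ with $B^R\le W/(9r)$. Lemma 8 gives the factor $\Omega(R)=\Omega(\log(m/r))$.

(ii) By Chekuri and Chuzhoy (2016), $H$ has an $\ell\times\ell$ grid minor, where $\ell=w^{\Omega(1)}$ is a power of two. Put flow 4 on a spanning tree of each branch set, and flow 1 on one representative of each grid edge.

Let $p$ be the least power of two with $p\ge1296r$. For each scale $L=1,2,4,\dots,\ell/p$, divide the grid into $L\times L$ *cells*, and group the cells into $p\times p$ *tiles*. Each tile gets its own subsystem. It has a variable $v$ for each pair of cells of the tile that share a side. It has an equation for each cell, prescribing the sum of the variables of that cell. Exactly one right-hand side is 1, so the subsystem has no solution.

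Let $Q_v$ be the union of the two cells of $v$. For a grid point $i$, put $\psi_v(i)=\max\{0,L-\operatorname{dist}(i,Q_v)\}$, and use this value on the whole branch set of $i$. Objects outside the branch sets see nothing. Then $\gamma_0+1\le2\ell^2$, and every object sees at most 36 variables of each subsystem.

A set $I$ of at most $p^2/2$ cells of a tile satisfies $|\partial I|\ge\sqrt{|I|}$, by the edge-isoperimetric inequality for the grid. So each subsystem is $(p/4)$-expanding with $t=p^2/4$, and Lemma 8 applies.

It remains to bound $g$ from below. Given labels for all objects, give each grid point the label of one object of its branch set. By the triangle inequality, $g$ is at least the sum of $\Delta$ over the grid edges, because each tree edge is needed for at most four grid edges.

Fix a tile of scale $L$ and $h\in\{1,\dots,L\}$. In each cell take the point at position $(h,h)$, and join the points of neighboring cells by straight paths. Each of these points satisfies the equation of its cell. Hence the two ends of some path disagree on its variable $v$. This path lies in $Q_v$, so it contains an edge with $\Delta\ge2L$.

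Different values of $h$ and different tiles of scale $L$ give different edges. So at least $L(\ell/pL)^2$ grid edges have $\Delta\ge2L$. Since $\Delta\ge\sum_{L:\,2L\le\Delta}L$, summing over the scales yields

$$\min g\ge(\ell/p)^2\log(\ell/p).$$

With Lemma 1(i), the factor is at least $\log(\ell/p)/(2p^2)=\Omega(\log(w)/r^2)$. □

Part (ii) is a counterpart, for arbitrary relaxations, of the lower bounds for embedding planar metrics into graphs of bounded treewidth (Carroll and Goel, 2004). Theorems 2, 6, and 9 together give the following.

**Corollary 10.** *(i) For $3\le r\le m$ we have $\sup_F\rho_r(F)=\Theta(\log(2m/r))$.*

*(ii) A class of graphs has bounded treewidth if and only if there are constants $r$ and $\rho$ such that every flow matrix supported on a graph of the class has, for all large $n$, a relaxation of size at most $n^r$ and factor $\rho$. This holds both for linear and for semidefinite relaxations.*

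## 6 Computational Hardness

A cutting plane code chooses its inequalities after seeing the distances, so the size bounds above need not apply to it. The next theorem covers every method of computing bounds. An algorithm *estimates the optimum within $\rho$* if it outputs a number $b$ with $b\le\mathrm{OPT}\le\rho b$.

We use two hardness statements.

* Bafna, Karthik, and Minzer (2025) proved the following under the Exponential Time Hypothesis (ETH). Consider systems of $O(k)$ binary constraints on $k$ variables with domain size $q$. There is a constant $\zeta_0$ such that no algorithm with running time $f(k)\,q^{k/\log^{\zeta_0}k}$ distinguishes, for all large $k$, satisfiable systems from those in which every valuation violates at least half of the constraints.
* Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $N$ variables and $O(N)$ clauses. It asserts that time $2^{\Omega(N)}$ is needed to distinguish satisfiable formulas from those in which every valuation violates a fixed positive fraction of the clauses.

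In both cases, expander replacement (Papadimitriou and Yannakakis, 1991; Dinur, 2007) lets us assume that every variable occurs at least once and at most a bounded number of times. The numbers of variables and constraints remain of linear order, and the violated fraction remains at least a constant $\epsilon>0$.

**Theorem 11.** *The following holds already for metric QAPs without linear costs. Let $|I|$ denote the input size.*

*(i) Assume ETH. There are constants $c,\zeta>0$ with the following property. Let $f$ and $r$ be computable functions with $1\le r(m)\le m/\log^\zeta m$ for large $m$. Then no algorithm with running time $f(m)|I|^{r(m)}$ estimates the optimum within $c\log(m/r(m))$ for all large $m$.*

*(ii) Assume Gap-ETH. No algorithm with running time $2^{O(m)}|I|^{O(1)}$ estimates the optimum within $o(\log\log m)$ on the instances with $n\le m^2$.*

*Proof.* Apply Lemma 7 to the given system. If some $\Sigma_i$ is empty, the system is unsatisfiable. Otherwise apply Lemma 1(ii) with one site per label and $m=3m_0$. The optimum is at most $12e$ in the satisfiable case and at least $2R\epsilon e$ in the other case. An estimate within less than $\epsilon R/6$ distinguishes the two.

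(i) Here $m=\Theta(k)$ and $B$ is constant. Take the largest $R$ with $B^R\le\sqrt{m/r}$, so that $R=\Omega(\log(m/r))$. The instance has size at most $q^{2\sqrt{m/r}}$ times a function of $m$. Constructing it and running the algorithm takes time $q^{O(\sqrt{mr})}$ times a function of $k$. For $\zeta=2\zeta_0+2$, the exponent is $O(k/\log^{\zeta_0+1}k)$, a contradiction.

(ii) Suppose the running time is $2^{am}|I|^{O(1)}$. Merge the Boolean variables into blocks of a constant size $b$, and treat each block as one variable. Then $m_0=\lceil N/b\rceil$ and $B=O(b)$. Take the largest $R$ with $bB^R\le\log m_0$. Each object has at most $m_0$ labels, so $n\le3m_0^2\le m^2$. For fixed $b$ we have $R=\Omega(\log\log m)$. The algorithm thus decides the gap problem in time $2^{3aN/b}N^{O(1)}$. This contradicts Gap-ETH for large $b$. □

## 7 Conclusion

For a fixed flow matrix and many locations, the best factor of a linear relaxation is a step function of the exponent of its size. From exponent 3 on, the steps occur only at integers, and the values are the rerouting factors $\rho_r(F)$. In the worst case over the flows, semidefinite relaxations gain only a constant factor. Under ETH the same holds for arbitrary algorithms, in the range of Theorem 11(i).

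Three questions remain open. First, our size bounds require $n$ to be large in terms of the flows, and we have not estimated the threshold. They say nothing about particular benchmark instances. Second, Theorem 11(ii) uses up to $m^2$ locations, so a constant ratio in time $2^{O(n)}$ is not excluded for the metric $n\times n$-case. Third, planar flows are hard for relaxations by Theorem 9(ii), but we have no corresponding hardness result for algorithms. A method that adapts its model to the distances may do better on them.
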